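# The Computational Price of Robustness in Nonconvex Compressive Sensing

Claude

*Autonomous unpublished manuscript*

Under the r-restricted isometry property (r-RIP) of order proportional to the sparsity $s$, weighted $\ell_r-\ell_1$ minimization recovers a sparse signal with error proportional to the $\ell_r$ norm of the noise. Assuming the randomized Exponential Time Hypothesis, we prove that for every fixed rational $0<r<1$ no polynomial-time algorithm has this guarantee. The noise must be amplified by a power of $s$, even if the isometry constant of order $s^{2-\varepsilon}$ is an arbitrarily small fixed number. We give a linear programming decoder with amplification $O(s^{1/r-1})$. It works at order $O(s^{(4-3r)/(2-r)})$, and at order $O(s)$ for matrices that also obey an $\ell_1$ upper bound. Under the same hypothesis, the exponent $1/r-1$ is optimal for the latter class, and the r-RIP of order $s^{(5-4r)/(3-2r)-\varepsilon}$ alone does not make even noiseless recovery tractable. The lower bounds concern worst-case matrices.

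**Keywords:** compressive sensing, nonconvex sparse recovery, restricted isometry property, noise amplification, Exponential Time Hypothesis

## 1. INTRODUCTION

Compressive sensing seeks an $s$-sparse signal $x\in\mathbb R^N$ from data

$$y=Ax+e\in\mathbb R^m,\qquad m\ll N. \tag{1}$$

In the convex theory, one isometry condition on $A$ gives both an error bound and an efficient algorithm [1]. For $0<r<1$, Chartrand and Staneva [2] introduced the r-RIP and showed that it guarantees recovery by $\ell_r$-minimization. Zhou and Yu [3] extended this to the penalty $\|z\|_r^r-\alpha\|z\|_1^r$ with $0\le\alpha\le1$. They also proposed an iterative solver, whose convergence they left open.

Theorem 1 of [3] is stated for $\ell_2$-bounded noise, but its proof uses only $\|A(\hat x-x)\|_r$. It therefore applies to

$$\min_z\ \|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|Az-y\|_r\le\eta . \tag{2}$$

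Suppose that $\|e\|_r\le\eta$ and that the r-restricted isometry constant of order $5s$ is at most $1/4$. For large $s$, inequalities (17) and (18) of [3], with $a=4$, show that every minimizer obeys

$$\|\hat x-x\|_2\le 24^{1/r}\eta . \tag{3}$$

This bound tolerates rare, very large measurement errors. It also holds for $r=1$ and $\alpha=0$, where (2) is a linear program.

We ask whether any efficient algorithm can deliver (3) when $r<1$. Fix a rational $r\in(0,1)$ and any isometry constant $\delta\in(0,1)$, and assume the randomized Exponential Time Hypothesis (rETH). We prove the following.

- **Robust recovery is intractable at every fixed subquadratic order.** Under the r-RIP of order $s^{1+\kappa}$, $0<\kappa<1$, no polynomial-time decoder has error $O(s^\beta\eta)$ with $\beta<(1/r-1)(1-\kappa/2)$. So the exponent of the order needed to realize (3) efficiently jumps from 1 to at least 2 as soon as $r<1$.
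- **The optimal amplification exponent is $1/r-1$** for matrices that have the r-RIP and an $\ell_1$ upper bound at a sufficiently large linear order.
- **Noiseless recovery is strictly easier.** It is intractable for $\kappa<2(1-r)/(3-2r)$ and tractable for $\kappa>2(1-r)/(2-r)$.

The classical NP-hardness results [4, 5] impose no recovery condition on $A$. Later lower bounds depend on poor conditioning, measured by the restricted eigenvalue [6, 7] or the restricted condition number [8]. Hardness of lattice decoding below half the minimum distance [9] has a uniqueness promise, but no near-isometry promise. Robust sparse estimation has a known quadratic gap in the number of samples, for statistical queries or under planted-clique-type conjectures [10, 11]. Our quadratic barrier concerns the isometry order and rests on a worst-case assumption.

We index columns by local polynomials, as in the lattice reductions of [12, 13], which build on the test of Raz and Safra [14]. Lemma 4 adapts the differential-equation argument of Kalev and Ta-Shma [15], which descends from [16]. The decoder uses a change of density in the spirit of Maurey [17], and the passage from sparse to general vectors used by Lecué and Mendelson [18].

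Section 2 proves the lower bounds, section 3 gives the decoder, and section 4 states what remains open.

## 2. HARDNESS ANALYSIS

### 2.1. r-RIP and Noise Amplification

**Definition 1.** ([2]) *The constant $\delta_k(A)$ is the least $\delta\ge0$ such that all $k$-sparse $x$ satisfy*

$$(1-\delta)\|x\|_2^r\le\|Ax\|_r^r\le(1+\delta)\|x\|_2^r .$$

We sometimes also assume that

$$\|Ax\|_1\le D\,m^{1-1/r}\|x\|_2\quad\text{for all $k$-sparse }x. \tag{4}$$

By Jensen's inequality, $m^{1-1/r}$ is the smallest scale compatible with the r-RIP. Suitably scaled Gaussian matrices with enough rows have both properties.

**Definition 2.** *A decoder receives $s$ and rational $A,y,\eta$. It has amplification $H(s)$ on a class of matrices if the following holds for all sufficiently large $s$. Whenever $A$ is in the class, $x$ is $s$-sparse and $\|y-Ax\|_r\le\eta$, it returns $\hat x$ with $\|\hat x-x\|_2\le H(s)\eta$, with probability at least $2/3$.*

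Running time is measured in the bit length of the input. The rETH asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

By [19], rETH implies the same statement for formulas with at most one satisfying assignment. For any $\varepsilon>0$, sparsification [20] writes such a formula as a disjunction of at most $2^{\varepsilon n}$ formulas on the same variables, each with $O_\varepsilon(n)$ clauses. We then replace each variable by copies joined in a cycle of implications. Thus rETH excludes time $2^{o(n)}$ for the following problem:

**(U)** Decide satisfiability of a formula with $n$ clauses, each on at most three distinct variables, given that every variable occurs between one and three times and that there is at most one satisfying assignment.

### 2.2. Encoding a Formula

Fix $\kappa\in(0,1)$ and an integer $d$ so large that

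$$l:=\lceil\kappa(d-1)/(2-\kappa)\rceil+30<d-1 .$$

Asymptotic notation refers to $n\to\infty$, with constants depending on $d$ and $r$. Let $\Lambda$ be the least even positive integer with $\Lambda^{3d}\ge100\sqrt n$. Let $q\in[\Lambda^l,2\Lambda^l]$ be prime, and write $\mathbb F=\mathbb F_q$. Put

$$L=\Lambda^{d-1},\quad s=Lq,\quad k=\lceil s^{1+\kappa}\rceil,\quad K=k/s,\quad t=d\Lambda^2,\quad E=4d\Lambda^3,\quad p=\Lambda^{23}/L .$$

For large $n$,

$$\Lambda^{30}\le q\le L,\qquad K\Lambda^{18}\le q^2 . \tag{5}$$

We use two standard facts about a nonzero polynomial of degree $b<q$ on an affine space over $\mathbb F$. It vanishes on at most a fraction $b/|Y|$ of a grid $Y\times\dots\times Y$ with $Y\subseteq\mathbb F$. It vanishes identically on at most $b$ hyperplanes.

**Lemma 1.** *Given an instance of (U), one can compute $B=\Theta(\sqrt n)$ and attach, in polynomial time, to each polynomial map $F:\mathbb F^d\to\mathbb F^B$ of degree at most $E$ a polynomial map $\Delta_F(\xi,\xi')$ of degree at most $4E$, such that:*

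1. *$\Delta_F(\xi,\xi')$ depends on $F$ only through $F(\xi)$ and $F(\xi')$;*
2. *the maps $F$ with $\Delta_F=0$ correspond bijectively to the satisfying assignments.*

*Proof.* Each variable shares a clause with at most six others. Greedy coloring therefore splits the variables into at most $3\sqrt n+7$ groups of size at most $\lceil\sqrt n\rceil$, with no clause meeting a group twice. A second greedy coloring splits the clauses into at most $9\lceil\sqrt n\rceil+1$ groups, so that two clauses in one group never meet the same variable group.

Index all groups by distinct points of $G=\{0,\dots,\Lambda^3-1\}^d$. Every occurrence of a variable in a clause now has its own pair of groups, hence its own entry in a symmetric matrix $X\in\mathbb F^{G\times G}$. In row $a$ we require that:

- unused entries are zero;
- the occurrences of each variable of group $a$ are equal and Boolean;
- each clause of group $a$ is satisfied.

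These are at most $|G|$ equations of degree at most three. Write them as $\Phi_a(X_{a\cdot})=0$, with $\Phi_a:\mathbb F^G\to\mathbb F^G$. Their symmetric solutions correspond to the satisfying assignments.

Let $\ell(\xi)=(\ell_a(\xi))_{a\in G}$ be the Lagrange basis of the grid, and put $\Phi(\xi,w)=\sum_a\ell_a(\xi)\Phi_a(w)$. Let $\Psi(\xi)$ list a basis of the polynomials of degree at most $E$ that vanish on $G$. For $F=(f,g)$, where $f$ has the length of $\ell$ and $g$ the length of $\Psi$, define

$$\Delta_F=\Big(\langle f(\xi),\ell(\xi')\rangle-\langle f(\xi'),\ell(\xi)\rangle,\ \ \langle\Phi(\xi,f(\xi)),\ell(\xi')\rangle-\langle g(\xi'),\Psi(\xi)\rangle\Big).$$

Suppose $\Delta_F=0$. Evaluation on $G\times G$ shows that $X_{ab}=f_b(a)$ is a symmetric solution. The first identity at $\xi'=b$ gives $f_b=\sum_aX_{ab}\ell_a$, and the second then determines $g$.

Conversely, define $f$ in this way from a symmetric solution. Component $b$ of $\Phi(\xi,f(\xi))$ has degree at most $E$ and vanishes on $G$, so it equals $\langle c_b,\Psi(\xi)\rangle$ for some $c_b$. Taking $g=\sum_bc_b\ell_b$ gives $\Delta_F=0$. ∎

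When the formula is satisfiable, $F^*$ denotes the unique map with $\Delta_{F^*}=0$. We identify $\mathbb F^B$ linearly with the field $\mathbb K$ of order $q^B$.

Consider the $s$ affine forms and hyperplanes

$$h_v(\xi)=\omega_v\cdot\xi-b_v,\qquad P_v=\{h_v=0\},\qquad \omega_v\in\{1\}\times\{0,\dots,\Lambda-1\}^{d-1},\quad b_v\in\mathbb F .$$

Each point lies on exactly $L$ of them. Each flat of codimension two lies on at most $\Lambda$ of them, because the corresponding vectors $\omega_v$ are distinct and collinear.

**Lemma 2.** *If $\Delta_F$ vanishes on $P_v\times P_v$ for $\Lambda^{10}$ hyperplanes through one point $z$, then $\Delta_F=0$.*

*Proof.* Suppose $\Delta_F\neq0$. Draw $\xi,\xi'$ independently and uniformly from $\{0,\dots,2\Lambda^5-1\}^d$. With probability $1-o(1)$, the bivariate polynomial map

$$(b,b')\mapsto\Delta_F(z+\xi-be_1,\ z+\xi'-b'e_1)$$

is nonzero at $(0,0)$. It vanishes at each of the points $(\omega_v\cdot\xi,\omega_v\cdot\xi')$.

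Two of these points coincide with probability at most $(2\Lambda^5)^{-2}$. By Markov's inequality, with probability at least $3/4$ there are at least $\Lambda^{10}/2$ distinct ones. They lie in a grid of side $2d\Lambda^6$, on which a nonzero polynomial of degree at most $4E$ has only $O(\Lambda^9)$ zeros. This is a contradiction. ∎

### 2.3. Labels and Cells

A *label* on $P_v$ is a polynomial

$$f=\sum_{i<t}h_v^i\,f_i(\xi_2,\dots,\xi_d),\qquad f_i\in\mathbb K[\xi_2,\dots,\xi_d],\quad\deg f_i\le E-i .$$

We call the $f_i$ its *layers*. The columns of $A$ will be indexed by all pairs $j=(v,f)$, so

$$\log N=\Theta(BtE^{d-1}\log q)=\Theta(n\Lambda^{-1}\log n)=o(n). \tag{6}$$

A label is *valid* if $\Delta_f$ vanishes on $P_v\times P_v$. If $F^*$ exists, its truncations modulo $h_v^t$ are the $s$ *planted* labels. All other valid labels are *decoys*.

For $z\in\mathbb F^d$, let $I_z$ be the ideal generated by the $h_u^t$ with $z\in P_u$. A valid label $(v,f)$ belongs to the *cell* $(z,f\bmod I_z)$ for each $z\in P_v$. A cell determines the Taylor coefficients at $z$ of order less than $t$. The $L$ planted labels through $z$ share one cell, which we call planted. Cells can be computed by linear algebra, since $I_z$ is homogeneous in $\xi-z$.

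The next lemma shows that a cell retains many derivatives of every layer, including the last one.

**Lemma 3.** *If $z\in P_v$, $i<t$ and $h_v^ig\in I_z$, then all Taylor coefficients of $g|_{P_v}$ at $z$ of order at most $\Lambda$ vanish.*

*Proof.* We may assume $z=0$ and $i=t-1$. Let polynomials in $\xi$ act as constant-coefficient differential operators on polynomials in $Y_1,\dots,Y_d$. Then $h_u$ acts as the derivative in direction $\omega_u$.

Form a product $R$ of $t-1$ linear forms as follows. Take $\Lambda$ copies of $Y_j-cY_1$ for each $j\ge2$ and each $c\in\{0,\dots,\Lambda-1\}\setminus\{\omega_{v,j}\}$, and fill up with copies of $Y_1$. No factor vanishes at $\omega_v$. For every other $u$ with $0\in P_u$, at least $\Lambda$ factors vanish at $\omega_u$.

Let $W$ be any polynomial of degree at most $\Lambda$ in the forms $Y_j-\omega_{v,j}Y_1$, $j\ge2$. Then $RW$ has degree less than $t$ along every direction $\omega_u$, including $\omega_v$. Hence $I_0$ annihilates $RW$, and

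$$0=g(\partial)\,h_v(\partial)^{t-1}(RW)=(t-1)!\,R(\omega_v)\,g(\partial)W .$$

Write $g=g_0(\xi_2,\dots,\xi_d)+h_vg_1$. Since $q>t$ and $h_v(\partial)W=0$, we obtain $g_0(\partial)W=0$. Taking $W$ to be each monomial in those forms and evaluating at $0$ proves the claim. ∎

Below, the *jet* at $z$ means the Taylor coefficients of order at most $\Lambda$.

**Lemma 4.** *Let $d'\le d$. Consider a nonempty family of at most $k$ pairs $(P,f)$, where $P\subseteq\mathbb F^{d'}$ is an affine subspace and $f\in\mathbb K[\xi_1,\dots,\xi_{d'}]$ has degree at most $E$. There are a member $(P,f)$ and a polynomial $\Theta(\xi,\lambda)$ such that:*

1. *$\Theta$ has degree at most $\Lambda E$ in $\xi$ and at most $\Lambda^2$ in $\lambda$, and is not identically zero on $P\times\mathbb F^{d'}$;*
2. *if $\Theta(z,\lambda)\ne0$, and two members have the same jet at $z$ as $f$, and both of their subspaces contain $z+\mathbb F\lambda$, then their polynomials agree on $z+\mathbb F\lambda$.*

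*Proof.* Let $f^{[i]}(\xi,\lambda)$ be the $i$-th derivative of $\tau\mapsto f(\xi+\tau\lambda)$ at $0$. We seek a nonzero $Q\in\mathbb K[Y_0,\dots,Y_\Lambda]$ of degree at most $\Lambda$ such that $Q(f^{[0]},\dots,f^{[\Lambda]})$ vanishes on $P\times\mathbb F^{d'}$ for every member. There are at least $2^\Lambda$ unknown coefficients and at most $k(\Lambda E+1)^{2d}=\Lambda^{O(1)}$ linear conditions. So such a $Q$ exists.

Choose $Q$ of least degree; it is not constant. Let $Y_\rho$ be the last variable occurring in it. As $q>\Lambda$, the derivative $Q'=\partial Q/\partial Y_\rho$ is nonzero. By minimality, $\Theta=Q'(f^{[0]},\dots,f^{[\Lambda]})$ satisfies property 1 for some member.

For property 2, let $\phi_1,\phi_2$ be the two restrictions to the line. Since $\Lambda E<q$, both satisfy $Q(\phi,\phi',\dots,\phi^{(\rho)})=0$ as a polynomial identity. If they differ, the lowest term of $\phi_1-\phi_2$ is $c\tau^b$ with $c\neq0$ and $\Lambda<b\le E$. The difference of the two identities then has lowest term

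$$\Theta(z,\lambda)\,c\,b(b-1)\cdots(b-\rho+1)\,\tau^{b-\rho}\neq0,$$

which is impossible. ∎

We can now show that decoys are scattered among the cells.

**Lemma 5.** *Let $T$ be a set of at most $k$ decoys. Each $j=(v,f)\in T$ has a nonzero polynomial $\theta_j$ on $P_v$, of degree at most $\Lambda^7$, with the following properties. Call $j$ good at $z$ if $\theta_j(z)\ne0$. Then:*

1. *planted cells contain no good label;*
2. *every cell contains at most one good label from each hyperplane;*
3. *every cell contains fewer than $\Lambda^{22}$ good labels.*

*Proof.* We build $\theta_j$ as a product of three factors.

*First factor.* If $F^*$ does not exist, take 1. Otherwise write $f-F^*=h_v^ig$ with $i<t$ and $g|_{P_v}\neq0$, and take $g|_{P_v}$. Wherever this factor is nonzero, $f$ and $F^*$ differ in a Taylor coefficient of order less than $t$. This gives property 1.

*Second factor.* Apply Lemma 4 to a set of polynomials on $\mathbb F^{d-1}$, with every subspace equal to the whole space. Let $\theta(\xi)$ be a nonzero coefficient of $\Theta$ as a polynomial in $\lambda$. Suppose $\theta(z)\ne0$ and a member $f'$ has the jet of the selected member $f$ at $z$. Then $\Theta(z,\lambda)\,(f-f')(z+\lambda)=0$ for all $\lambda$, so $f'=f$. Thus the selected member is identified by its jet wherever $\theta\neq0$.

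Now take any nonempty set of labels of $T$ on $P_v$. Select one of their zeroth layers in this way, and keep only the labels having it. Repeat with the first layer, and so on. After $t$ steps one label remains. Assign to it the product of the $t$ polynomials obtained, which has degree at most $t\Lambda E$.

Suppose another label of the set shares its cell at $z$. By Lemma 3, their first differing layers have equal jets at $z$, so the product vanishes there. Remove the selected label and repeat with the rest. Looking at the earlier removed of two labels gives property 2.

*Third factor.* Apply Lemma 4 to the pairs $(P_v,f)$ of a nonempty subset $T'\subseteq T$. Assign to the selected label $(v,f)$ a coefficient of $\Theta$, as a polynomial in $\lambda$, that is nonzero on $P_v$. Let $z\in P_v$ be a point where this factor and the first factor are both nonzero. We claim that the cell of $(v,f)$ at $z$ contains labels of $T'$ from fewer than $\Lambda^{22}$ hyperplanes.

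Suppose not, and take one label $f^u$ in the cell on each of $\Lambda^{22}$ hyperplanes $P_u$. Discard the at most $\Lambda^2$ indices for which $\Theta(z,\cdot)$ vanishes on $\omega_u^\perp$. Greedily choose $\Lambda^{10}$ of the others so that:

- $\Theta(z,\cdot)$ does not vanish identically on $\omega_u^\perp\cap\omega_{u'}^\perp$ for any chosen pair;
- no three chosen hyperplanes share a flat of codimension two.

Each chosen index excludes at most $\Lambda^3$ others, and each chosen pair at most $\Lambda$, so the choice is possible.

By Lemma 4, $\Theta(z,\lambda)\,(f^u-f^{u'})(z+\lambda)$ vanishes on $\omega_u^\perp\cap\omega_{u'}^\perp$. Hence $f^u=f^{u'}$ on $P_u\cap P_{u'}$ for all chosen pairs.

These restrictions glue to one polynomial $F$ of degree at most $E$. Indeed, suppose $F$ matches the labels on $P_{u_1},\dots,P_{u_b}$, and let $P_u$ be the next hyperplane. On $P_u$, the difference $f^u-F$ vanishes on $b$ distinct hyperplanes. So it equals $h_{u_1}\cdots h_{u_b}g$ there, with $g=0$ or $\deg g\le E-b$. Adding this product to $F$ extends the match to $P_u$.

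All the labels are valid, so Lemma 2 gives $\Delta_F=0$. Thus $F^*$ exists and equals $F$. The Taylor polynomial of $f-F^*$ at $z$ of order less than $t$ equals that of each $f^u-F^*$. It is therefore divisible by all $\Lambda^{10}\ge t$ chosen forms $h_u$, and must be zero. This contradicts the nonvanishing of the first factor and proves the claim.

Remove the selected label and repeat. Applying the claim to the earliest removed good label of a cell, together with property 2, gives property 3. The total degree is at most $E+t\Lambda E+\Lambda E\le\Lambda^7$. ∎

### 2.4. A Random Measurement

Let $x^*\in\mathbb R^N$ equal $s^{-1/2}$ on the planted labels and zero elsewhere. Thus $x^*=0$ if the formula is unsatisfiable. We construct a random row in two parts, without knowing $x^*$.

The first part measures the directions orthogonal to $x^*$. Choose a uniformly random perfect matching of the $s$ hyperplanes, and define a matrix $\Gamma$ as follows. Let $(v,f)$ be valid, and let $u$ be the partner of $v$.

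- If $P_u\cap P_v=\emptyset$, the column is zero.
- Otherwise it has one nonzero entry, in the row indexed by $\{u,v\}$ and $(f\bmod I_z)_{z\in P_u\cap P_v}$. The entry is $1$ if $v<u$ and $-1$ if $v>u$, in a fixed ordering.

Each invalid label has a single entry 1 in a row of its own. Note that $\Gamma x^*=0$.

The second part measures the direction $x^*$. Put $\pi=p/q^d$. For each nonempty cell $c$, independently draw $b_c\sim\text{Bernoulli}(\pi)$ and a uniformly random hyperplane $u_c$ among the $L$ through the point of $c$. For $j=(v,f)$, set

$$\zeta_j=\frac{1}{q^{d-1}\sqrt s}\sum_{c\ni j}\Big(1-\frac{b_c}{\pi}\Big),\qquad \zeta'_j=\frac{L}{q^{d-1}\sqrt s}\sum_{c\ni j}\frac{b_c}{\pi}\,1\{u_c=v\}.$$

Both are zero for invalid labels. In the satisfiable case, let $M$ count the planted cells with $b_c=1$. Then $\mathbb EM=p$, and

$$\langle\zeta,x^*\rangle=1-M/p,\qquad\langle\zeta+\zeta',x^*\rangle=1 . \tag{7}$$

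Take a standard Gaussian vector $g$ and a standard Gaussian scalar $\gamma$, independent of each other and of everything above. The *noisy row* and the *exact row* are, respectively,

$$a=\Gamma^Tg+\gamma\zeta\qquad\text{and}\qquad a=\Gamma^Tg+\gamma(\zeta+\zeta') .$$

In both cases the reported measurement is $\gamma$.

Each entry of $\zeta$ has mean zero. On decoys, its positive and negative parts nearly cancel in most rows. On the planted labels, the negative parts arrive in large batches, and so rarely that an $r$-th moment with $r<1$ does not see them. To quantify this we use Hölder's inequality in the form

$$\mathbb E|U|^r\le(\mathbb E|U|)^r\,\mathbb P(U\ne0)^{1-r}. \tag{8}$$

**Lemma 6.** *Let $c_r=\mathbb E|\gamma|^r$. Put $\sigma(x,\tau)=\|x-\tau x^*\|_2$ in the satisfiable case, and $\sigma(x,\tau)=(\|x\|_2^2+\tau^2)^{1/2}$ otherwise. Uniformly over $k$-sparse $x$ with $\|x\|_2\le1$ and $|\tau|\le1$, the noisy row satisfies*

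$$\mathbb E|\langle a,x\rangle-\tau\gamma|^r=c_r\,\sigma(x,\tau)^r+o(1) \tag{9}$$

*and $\mathbb E|\langle a,x\rangle|\le2\sqrt{2/\pi}+o(1)$. The exact row also satisfies (9), provided that $K^{1-r/2}p^{1-r}=o(1)$.*

*Proof.* Apply Lemma 5 to the decoys in the support of $x$. Each label lies in $q^{d-1}$ cells, so the Cauchy–Schwarz inequality gives

$$\sum_c\Big(\sum_{j\text{ good in }c}|x_j|\Big)^2\le\Lambda^{22}q^{d-1}. \tag{10}$$

Put $w=x-\langle x,x^*\rangle x^*$, so that $\Gamma x=\Gamma w$. We first show that

$$\mathbb E\,\big|\|\Gamma w\|_2-\|w\|_2\big|=o(1). \tag{11}$$

Given the matching, delete two kinds of coordinates from $w$.

- Delete valid labels whose hyperplane is parallel to its partner. Each is deleted with probability at most $1/L$, and its column is then zero.
- Delete decoys $j$ whose $\theta_j$ vanishes identically on the nonempty intersection with the partner. Each is deleted with probability at most $\Lambda^8/(s-1)$.

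In expectation this changes $\|w\|_2^2$ by $o(1)$. It changes $\|\Gamma w\|_2$ by at most $\sqrt k\,\Lambda^8/(s-1)$, which is $o(1)$ by (5).

Call the remaining vector $\tilde w$. By Lemma 5, two of its labels that share a row of $\Gamma$ lie on different hyperplanes, and are both planted or both decoys. Thus $\|\Gamma\tilde w\|_2^2-\|\tilde w\|_2^2$ equals $-2\sum w_jw_{j'}$, summed over these pairs.

A decoy pair that can occur in this sum is good in common cells at no fewer than $q^{d-2}/2$ points. By (10), the sum of $|w_jw_{j'}|$ over all such pairs is at most $2\Lambda^{22}q$. Each pair is matched with probability $1/(s-1)$, so their expected absolute contribution is $O(\Lambda^{22}/L)=o(1)$.

For the planted pairs, write $w_v$ for the planted coordinate on $P_v$. Let $Y=\sum w_uw_v$, summed over all matched pairs. Including the parallel pairs costs at most $1/L$ in expectation. Since $\sum_vw_v=0$, the sum of $w_uw_vw_{u'}w_{v'}$ over ordered quadruples of distinct indices is $3(\sum w_v^2)^2-6\sum w_v^4\le3$. Hence

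$$\mathbb EY^2\le\frac1{s-1}+\frac1{(s-1)(s-3)}=o(1),$$

which proves (11).

Next split $\langle\zeta,x\rangle-\langle x,x^*\rangle$ into three sums over pairs $(j,c)$ with $j\in c$.

- *Decoys that are not good.* As $\mathbb E|1-b_c/\pi|\le2$, this sum has expected absolute value at most $2\sqrt K\Lambda^7/q=o(1)$.
- *Good decoys.* This sum has mean zero. By (10), its variance is at most $\Lambda^{22}/(q^{d-1}s\pi)=\Lambda^{22}/(Lp)=1/\Lambda$.
- *Planted labels.* Only the terms containing $b_c$ remain. Their sum has expected absolute value at most 1 and is nonzero with probability at most $p$. By (8), its $r$-th absolute moment is at most $p^{1-r}=o(1)$.

Finally, $\mathbb E|\langle\zeta',x\rangle|\le\sqrt K$, and $\langle\zeta',x\rangle\ne0$ with probability at most $kq^{d-1}\pi/L=Kp$. By (8), its $r$-th absolute moment is at most $K^{1-r/2}p^{1-r}$.

Therefore $\langle a,x\rangle-\tau\gamma$ differs from

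$$\langle g,\Gamma w\rangle+\gamma\,(\langle x,x^*\rangle-\tau)$$

by a variable with $r$-th absolute moment $o(1)$. Given the matching, the displayed variable is a centered Gaussian. By (11), its standard deviation is within $o(1)$ of $\sigma(x,\tau)$ in expectation. Subadditivity of $|\cdot|^r$ gives (9). The same decomposition, with first moments, gives the remaining bound. ∎

### 2.5. Lower Bounds

**Theorem 1.** *Assume rETH. Fix a rational $r\in(0,1)$ and numbers $\delta,\kappa\in(0,1)$. Let $k=\lceil s^{1+\kappa}\rceil$, and consider matrices with $\delta_k(A)\le\delta$.*

*(a) If $\beta<(1/r-1)(1-\kappa/2)$, no randomized polynomial-time decoder has amplification $O(s^\beta)$ on this class. This remains true if $A$ also satisfies (4) with $D=4$.*

*(b) If $\kappa<2(1-r)/(3-2r)$, no randomized polynomial-time algorithm, given $A$, $s$ and $y=Ax$, achieves $\|\hat x-x\|_2\le\|x\|_2/4$ with probability $2/3$ for all large $s$, all such $A$ and all $s$-sparse $x$.*

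*Both statements hold already for $0/1$ signals and $m\le(\log N)^{O(1)}$.*

*Proof.* For fixed $d$, the ratios $\log\Lambda/\log s$ and $\log(1/p)/\log s$ converge as $n\to\infty$. As $d\to\infty$, their limits tend to $0$ and $1-\kappa/2$.

For (a), we can therefore fix $d$ so that $s^\beta(\Lambda p^{1-r})^{1/r}=o(1)$, and we use noisy rows. The hypothesis of (b) is equivalent to $\kappa(1-r/2)<(1-r)(1-\kappa/2)$. For (b), we can therefore fix $d$ so that $K^{1-r/2}p^{1-r}=o(1)$, and we use exact rows.

Replace the entries of $g$, and the variable $\gamma/\sqrt s$, by efficiently samplable rational variables that are bounded by $n$ and within $n^{-10}$ of them in mean absolute difference. Since $s\le n$, Lemma 6 is unaffected. The identities $\Gamma x^*=0$ and (7) do not involve these variables.

Draw $m$ independent pairs $(a_i,\gamma_i)$. All their entries are bounded by $n^{O(1)}$. For any fixed $C$, the pairs $(x,\tau)$ of Lemma 6 have an $n^{-C}$-net whose logarithmic size is $O(k\log N+k\log n)=n^{O(1)}$. By Hoeffding's inequality, some $m=n^{O(1)}$ makes the empirical $r$-th and first moments uniformly within $o(1)$ of their expectations, with probability $1-o(1)$.

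Multiply the rows and the measurements by a rational number $(1+o(1))(c_rm)^{-1/r}$ to obtain $A$ and $y$. By homogeneity,

$$\|Ax-\tau y\|_r^r=\sigma(x,\tau)^r+o(1)\qquad(\|x\|_0\le k,\ \|x\|_2\le2,\ |\tau|\le1). \tag{12}$$

Taking $\tau=0$ gives $\delta_k(A)=o(1)$. For noisy rows, (4) holds with $D=4$, because $c_r^{1/r}\ge\exp(\mathbb E\log|\gamma|)>1/2$.

Suppose the formula is satisfiable. For exact rows, (7) gives $y=Ax^*$. For noisy rows, the error in an unscaled measurement is $\gamma M/p$. By (8) and Markov's inequality, $\|y-Ax^*\|_r\le(\Lambda p^{1-r})^{1/r}$ with probability $1-o(1)$. Choose $\eta$ between this bound and twice it, with $\sqrt s\,\eta$ rational. For exact rows put $\eta=0$.

Run the supposed algorithm on the rational data $(A,\sqrt s\,y,\sqrt s\,\eta)$, whose signal $\sqrt s\,x^*$ is a $0/1$ vector. Divide the output by $\sqrt s$ and keep its $s$ largest entries, obtaining $z$. Keeping these entries at most doubles the error. So, with probability at least $2/3-o(1)$, we have $\|z-x^*\|_2\le1/2$. In that event $\|z\|_2\le2$ and $\|Az-y\|_r^r\le2^{-r}+o(1)$.

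If the formula is unsatisfiable, (12) shows that every $s$-sparse $z$ with $\|z\|_2\le2$ has $\|Az-y\|_r^r\ge1-o(1)$.

Thus we can decide (U) by running the algorithm up to its time bound, testing $z$, and repeating a constant number of times. By (6), this takes time $N^{O(1)}=2^{o(n)}$, contradicting rETH. Also by (6), $m\le(\log N)^{O(1)}$. ∎

**Remarks.** In part (a), the expected fraction of incorrect measurements is at most $p$, a negative power of $s$. All other measurements are exact, and program (2) satisfies (3) on the same data.

In part (b), Corollary 1 of [3] shows that the signal in the hard instances is the unique minimizer of (2) with $\eta=0$, for every $\alpha\in[0,1]$. So, under rETH, no polynomial-time solver finds that minimizer under the hypotheses of [3]. Since there is no noise, this conclusion also covers the $\ell_2$-constrained program studied there.

## 3. ALGORITHM

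The decoder rescales the rows of $A$, discards its large entries, and solves a sequence of linear programs. The rescaling comes from the following lemma. For $0<u\le1$, put

$$\psi_u(a)=\min\{a^2,\ k^{1-u/2}|a|^u\}.$$

**Lemma 7.** *Let $u\in(0,1]$ be rational, and suppose $\|Ax\|_u\le\|x\|_2$ for all $k$-sparse $x$. In polynomial time one can find $\mu_i>0$ with $\sum_i\mu_i\le1$ such that*

$$\sum_i\mu_i\,\psi_u(A_{ij}\mu_i^{-1/u})\le C_u\quad\text{for every column }j,$$

*where $C_u$ depends only on $u$.*

*Proof.* The function

$$G(a,\mu)=\mu\,\psi_u(a\mu^{-1/u})=\min\{a^2\mu^{1-2/u},\ k^{1-u/2}|a|^u\}$$

is nonincreasing in $\mu$.

Fix a probability vector $\nu$ on the columns, and put $\pi_j=\min\{1,k\nu_j\}$. Let $V$ have independent symmetric coordinates, with $|V_j|=\sqrt{\nu_j/\pi_j}$ with probability $\pi_j$ and $V_j=0$ otherwise. Then $\mathbb E\|V\|_2^2=1$ and $\mathbb E\|V\|_0\le k$. Set $w_i=\mathbb E|(AV)_i|^u$. Splitting $V$ into $k$-sparse pieces and using Hölder's inequality gives

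$$\sum_iw_i\le\mathbb E\big[\lceil\|V\|_0/k\rceil^{1-u/2}\|V\|_2^u\big]\le2 .$$

We claim that, for some $c>0$ depending only on $u$,

$$\sum_j\nu_jG(A_{ij},\mu)>\mu\quad\Longrightarrow\quad w_i\ge c\mu . \tag{13}$$

Put $b_j=\sqrt{\nu_j/\pi_j}\,|A_{ij}|\mu^{-1/u}$ on the support of $\nu$. The premise implies $\sum_j\pi_j\min\{b_j^2,b_j^u\}\ge1$. Indeed, a term with $\pi_j<1$ equals $\nu_jG(A_{ij},\mu)/\mu$, and a term with $\pi_j=1$ is at least the minimum of that number and 1.

By Khintchine's inequality, it suffices to bound $\mathbb E(\sum_{V_j\ne0}b_j^2)^{u/2}$ from below by a constant. If $\sum_j\pi_j\min\{b_j^2,1\}\ge1/2$, the Paley–Zygmund inequality shows that $\sum_{V_j\ne0}\min\{b_j^2,1\}\ge1/4$ with probability at least $1/12$. Otherwise,

$$\sum_{b_j>1}\pi_j<\tfrac12\qquad\text{and}\qquad\sum_{b_j>1}\pi_jb_j^u>\tfrac12 .$$

Each $j$ with $b_j>1$ is then the only selected index of this kind with probability at least $\pi_j/2$. So the expectation is at least $1/4$, and (13) follows.

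Let $\mathcal M$ be the set of powers of two in $[1/m,\,4/c+2]$. Choose $\mu_i\in\mathcal M$ between $w_i/c+1/m$ and twice that number. By (13),

$$\sum_j\nu_j\sum_i\big(\mu_i+G(A_{ij},\mu_i)\big)\le C':=8/c+4 .$$

Such a choice exists for every $\nu$. The minimax theorem therefore gives random $\mu_i\in\mathcal M$ with $\mathbb E\sum_i(\mu_i+G(A_{ij},\mu_i))\le C'$ for every $j$. These constraints involve only the marginal laws, which can be found by a linear program with $m|\mathcal M|$ variables.

Put $\bar\mu_i=2\mathbb E\mu_i$. Markov's inequality and monotonicity give $G(A_{ij},\bar\mu_i)\le2\mathbb EG(A_{ij},\mu_i)$. Dividing $\bar\mu$ by $2C'$ makes its sum at most 1 and increases $G$ by at most a constant factor. Only constant-factor accuracy is needed throughout, so we may take $\mu_i$ and $\mu_i^{1/u}$ to be rational. ∎

**Theorem 2.** *Fix a rational $r\in(0,1)$, $\delta\in(0,1)$ and $D\ge1$. There is a constant $C$ such that each of the following classes has a deterministic polynomial-time decoder with amplification $Cs^{1/r-1}$:*

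*(i) matrices with $\delta_k(A)\le\delta$, where $k=\lceil Cs^{1+2(1-r)/(2-r)}\rceil$;*

*(ii) matrices with $\delta_k(A)\le\delta$ that satisfy (4), where $k=\lceil Cs\rceil$.*

*In particular, recovery is exact when $\eta=0$.*

*Proof.* We choose weights $\mu_i$ of total mass at most 1, and multiply row $i$ of $A$, $y$ and $e$ by $\mu_i^{-1/r}$. Regard the rescaled columns $a_j$, data $\tilde y$ and noise $\tilde e$ as functions of the row index. We arrange that, for constants $c_0,C_0>0$,

$$\int|\langle a,v\rangle|^r d\mu\ge c_0\|v\|_2^r\ \ (\|v\|_0\le k),\qquad\int\psi_u(a_j)\,d\mu\le C_0,\qquad\int|\tilde e|^rd\mu\le\eta^r . \tag{14}$$

In case (i), take $u=r$ and apply Lemma 7 to a constant multiple of $A$.

In case (ii), take $u=1$ and apply Lemma 7 to $m^{1/r-1}A/D$, obtaining weights $\mu'$. For a large constant $R$, delete the at most $m/R$ rows with $\mu'_i>R/m$, and give each other row the weight $1/m$. Monotonicity of $G$ gives the second inequality in (14), with $C_0=O(D^2R)$. By (4) and Hölder's inequality, the deleted rows contribute at most $D^rR^{r-1}\|v\|_2^r$ to $\|Av\|_r^r$. This gives the first inequality.

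In both cases, $s^{1-u}(s/k)^{1-u/2}$ can be made as small as we wish by increasing $C$.

Put

$$c=(c_0/2)^{1/r},\qquad\varsigma=\lceil\sqrt{2s}\,\rceil,\qquad k'=C_1\varsigma^2,\qquad\tau=C_2\varsigma .$$

The integers $C_1$, $C_2$ and $C$ are chosen large, in that order, so that in particular $k'\le k$ and $\tau\le\sqrt k$. Split $a_j=\bar a_j+a_j'+a_j''$ according to whether $|a_j|$ lies in $[0,\tau]$, $(\tau,\sqrt k]$ or $(\sqrt k,\infty)$. By (14), $\int\bar a_j^2\,d\mu\le C_0$, and every $k'$-sparse unit vector $v$ satisfies

$$\int|\langle a',v\rangle|\,d\mu\le\frac{C_0\sqrt{k'}}{\tau},\qquad\int|\langle a'',v\rangle|^u d\mu\le C_0\Big(\frac{k'}{k}\Big)^{1-u/2}. \tag{15}$$

Both bounds are small and $r\le u$. Hence $\int|\langle\bar a,v\rangle|^rd\mu\ge c_0/2$, and so $\int|\langle\bar a,v\rangle|\,d\mu\ge c$.

For an arbitrary $v\neq0$, let $V$ be the average of $k'$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $V$ is $k'$-sparse and $\mathbb EV=v$. It follows that $\mathbb E\|V\|_2\ge\|v\|_2$ and $\mathbb E\int\langle\bar a,V-v\rangle^2d\mu\le C_0\|v\|_1^2/k'$. For large $C_1$ we obtain

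$$\int|\langle\bar a,v\rangle|\,d\mu\ge c\|v\|_2-\frac{c}{32\varsigma}\|v\|_1\qquad\text{for all }v\in\mathbb R^N. \tag{16}$$

Now suppose we have an $s$-sparse $z$ and a number $\rho$ with $\|x-z\|_2\le\rho$. Put $h=x-z$ and $T=\tau\varsigma=O(s)$. Then $\|h\|_1\le\varsigma\rho$ and $|\langle\bar a,h\rangle|\le T\rho$. Clip the residual $\tilde y-\langle a,z\rangle$ to $[-T\rho,T\rho]$, and call the result $w$. Pointwise,

$$|w-\langle\bar a,h\rangle|\le\min\{|\langle a'+a'',h\rangle+\tilde e|,\ 2T\rho\}.$$

Together with (14) and (15), this yields

$$\int|w-\langle\bar a,h\rangle|\,d\mu\le\frac{C_0\sqrt{k'}}{\tau}\rho+C_0(2T)^{1-u}\Big(\frac{k'}{k}\Big)^{1-u/2}\rho+(2T\rho)^{1-r}\eta^r\le\frac{c\rho}{32},$$

provided that $\rho\ge Cs^{1/r-1}\eta$.

Solve the linear program

$$\min_v\ \int|w-\langle\bar a,v\rangle|\,d\mu\quad\text{subject to}\quad\|v\|_1\le\varsigma\rho . \tag{17}$$

The vector $h$ is feasible, so the solution satisfies $\int|\langle\bar a,v-h\rangle|\,d\mu\le c\rho/16$. By (16), $\|v-h\|_2\le\rho/8$. Keeping the $s$ largest entries of $z+v$ gives error at most $\rho/4$. Rounding them to multiples of $\rho/(4s)$ gives a new $s$-sparse iterate with error at most $\rho/2$ and controlled bit length.

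Start with $z=0$ and a rational $\rho$ of polynomial bit length that exceeds $((\|y\|_r^r+\eta^r)/(1-\delta))^{1/r}$. If $\eta>0$, stop when $\rho<Cs^{1/r-1}\eta$, which takes polynomially many steps.

If $\eta=0$, then $x$ solves a rational system of full column rank, so its nonzero entries are at least exponentially small in a polynomial of the input length. After polynomially many steps, $\rho$ is below that bound and $\operatorname{supp}z\supseteq\operatorname{supp}x$. Solving $Av=y$ on $\operatorname{supp}z$ returns $x$. ∎

**Corollary 1.** *Assume rETH, and fix a rational $r\in(0,1)$ and $\delta\in(0,1)$.*

1. *On class (ii) with $D\ge4$, amplification $O(s^\beta)$ is attainable in randomized polynomial time if and only if $\beta\ge1/r-1$.*
2. *For $2(1-r)/(2-r)<\kappa<1$, the condition $\delta_{\lceil s^{1+\kappa}\rceil}(A)\le\delta$ permits exact noiseless recovery in polynomial time for large $s$, but not amplification $O(s^{(1/r-1)/2})$.*
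3. *The infimum $\kappa^*(r)$ of the $\kappa>0$ for which this condition permits polynomial-time noiseless recovery satisfies*

$$\frac{2(1-r)}{3-2r}\le\kappa^*(r)\le\frac{2(1-r)}{2-r}.$$

*In particular, $\kappa^*(r)=2(1-r)+O((1-r)^2)$ as $r\to1$.*

*Proof.* The positive statements follow from Theorem 2. For the converse in statement 1, apply Theorem 1(a) with $\kappa$ so small that $\beta<(1/r-1)(1-\kappa/2)$, and note that $s^{1+\kappa}\ge Cs$ for large $s$. The other two converses are Theorem 1(a) and Theorem 1(b). ∎

## 4. CONCLUSION

For fixed rational $r<1$, and assuming rETH, the r-RIP guarantee (3) for nonconvex minimization cannot be realized in polynomial time at any order $s^{2-\varepsilon}$. Exact recovery becomes tractable at a lower order, so robustness has a computational cost of its own. With the additional bound (4) at a large linear order, the exponent of that cost is exactly $1/r-1$.

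The lower bounds use specially constructed matrices, with $s$ and $m$ polylogarithmic in $N$. They say nothing against the performance of iterative solvers on Gaussian matrices. Three questions are not settled here: the exact value of $\kappa^*(r)$, the optimal amplification under the r-RIP alone, and whether some larger polynomial order restores constant amplification.

## REFERENCES

1. Candès EJ, Tao T. Decoding by linear programming. *IEEE Trans Inf Theory.* (2005) **51**:4203–15.
2. Chartrand R, Staneva V. Restricted isometry properties and nonconvex compressive sensing. *Inverse Probl.* (2008) **24**:035020.
3. Zhou Z, Yu J. A new nonconvex sparse recovery method for compressive sensing. *Front Appl Math Stat.* (2019) **5**:14.
4. Natarajan BK. Sparse approximate solutions to linear systems. *SIAM J Comput.* (1995) **24**:227–34.
5. Ge D, Jiang X, Ye Y. A note on the complexity of $L_p$ minimization. *Math Program.* (2011) **129**:285–99.
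6. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *arXiv:1402.1918* (2014).
7. Gupte A, Vafa N, Vaikuntanathan V. Sparse linear regression and lattice problems. *arXiv:2402.14645* (2024).
8. Lin H, Mirrokni V, Woodruff DP. The condition-number barrier in sparse least squares. *arXiv:2608.02588* (2026).
9. Kudria S, Luo J. Hardness of unique shortest vectors and bounded distance decoding. *arXiv:2611.09497* (2026).
10. Diakonikolas I, Kane DM, Stewart A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: *Proc. FOCS* (2017).
11. Brennan M, Bresler G. Reducibility and statistical-computational gaps from secret leakage. In: *Proc. COLT* (2020).
12. Dinur I, Kindler G, Raz R, Safra S. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica.* (2003) **23**:205–43.
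13. Hecht Y, Safra M. Deterministic hardness-of-approximation of Unique-SVP and GapSVP in $\ell_p$ norms for $p>2$. *arXiv:2510.16991* (2025).
14. Raz R, Safra S. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: *Proc. STOC* (1997).
15. Kalev I, Ta-Shma A. Unbalanced expanders from multiplicity codes. In: *Proc. APPROX/RANDOM* (2022).
16. Guruswami V, Umans C, Vadhan S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J ACM.* (2009) **56**:20.
17. Maurey B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque.* (1974) **11**.
18. Lecué G, Mendelson S. Sparse recovery under weak moment assumptions. *J Eur Math Soc.* (2017) **19**:881–904.
19. Calabro C, Impagliazzo R, Kabanets V, Paturi R. The complexity of Unique k-SAT: an isolation lemma for k-CNFs. *J Comput Syst Sci.* (2008) **74**:386–93.
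20. Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? *J Comput Syst Sci.* (2001) **63**:512–30.
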